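\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VR}{\mathsf{VR}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lo}{\underline{\mu}}
\newcommand{\hi}{\bar{\mu}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Sharp bounds on order variability under joint pricing and inventory control with Brownian motion demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
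\maketitle

\begin{abstract}
We ask whether optimal dynamic pricing makes a firm's orders more or less variable. The setting is a continuous-review system with backlogging, a strictly convex holding/shortage cost and a fixed ordering cost. Demand is Brownian, with a positive price-dependent drift and a constant variance rate $\sigma^2$. At any fixed price, cumulative orders under an $(s,S)$ policy have long-run variance rate $\sigma^2$. We study the factor by which this rate changes under the stationary $(s^*,S^*,p^*)$ policy that maximizes average profit. Over all instances of the model, the factor takes exactly the values in $(1/3,\infty)$. We also find its exact range for each ratio of the largest to the smallest demand rate. Amplification has a sharp threshold: it can occur only if the order quantity times the average demand rate exceeds $\frac32\sigma^2$. Finally, if the best price in the absence of inventory costs is unique and interior, then pricing smooths orders when the fixed cost is small enough, and amplifies them when the demand noise is small enough.
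\end{abstract}

\section{Introduction}

Price variation and order batching are two of the four causes of the bullwhip effect identified by \cite{LPW1997}. This suggests that a supplier should be wary of a retailer who changes prices often. On the other hand, a price that responds to the inventory level acts as a feedback control, and one expects feedback to absorb demand shocks. In this paper we determine how large each effect can be, and when each prevails, for a retailer who prices and orders optimally.

The form of the retailer's optimal policy is well understood. \cite{FH1999} and \cite{CS2004} treat periodic review, without and with a fixed ordering cost. For continuous review, \cite{CZ2006} study Poisson demand, and \cite{CWY2010} study the profit gained from inventory-based prices under Brownian demand. We work in the model of \cite{Yao2017}, in which the price controls the drift of a Brownian demand and shortages are backlogged. Assuming that a free boundary problem has a solution, that paper proves that an $(s^*,S^*,p^*)$ policy is optimal. It also shows that the price is a unimodal function of the inventory level, with the same value at $s^*$ and $S^*$. \cite{CY2018} prove solvability for a related problem with two-sided impulses and no backlog. These works concern the retailer's policy and profit, rather than the order stream that reaches the supplier.

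To measure the variability of that stream, we divide the long-run variance rate of cumulative orders by the variance rate $\sigma^2$ of the demand shocks. We call the result the \emph{variance ratio} $\VR$. Batching inflates the variance of orders over short periods \citep{Caplin1985}, but this effect fades under time aggregation \citep{CL2012}. Accordingly, $\VR=1$ for every $(s,S)$ policy with a fixed price, and any departure from $1$ is due to pricing.

The work closest to our question is the empirical study of \cite{BS2022}. From a structural model of a supermarket chain, they estimate that removing the costs of price changes would lower the coefficient of variation of shipments, almost entirely through higher mean sales. The closest mathematical work is on diffusion in tilted periodic potentials. \cite{Reimann2001} and \cite{Lindner2001} express the effective diffusion coefficient through first passage moments, and show that it can greatly exceed the free one. Our formula for $\VR$ and the form of its small-noise limit are analogues of results in that literature. In the other direction, the regulators of a driftless Brownian motion reflected in an interval have variance rate $\sigma^2/3$ \citep{Williams1992}; see \cite{NW2008} for the related reduction of output variance in queues. These works evaluate the variance for given dynamics. We need inequalities that hold for all optimal price curves, which are not known explicitly.

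Our results, which to our knowledge are new, are the following. First, let $\rho$ be the order quantity times the average demand rate, divided by $\sigma^2$. We prove that
\[
1-\frac{9}{4\rho}\leq\VR\leq\max\Big\{1,\frac{2\rho}{3}\Big\},
\]
and that the term $2\rho/3$ cannot be improved. Thus $\rho=3/2$ is the exact threshold above which amplification becomes possible. The upper bound fails for general price curves, so it is a consequence of optimality. Second, we find the exact set of values of $\VR$ for each ratio of the largest to the smallest demand rate. The union of these sets is $(1/3,\infty)$. Third, when the best price in the absence of inventory costs is unique and interior, we prove that $\VR<1$ for small fixed costs and $\VR>1$ for small $\sigma$. We also solve the free boundary problem, so none of these statements needs an existence assumption.

Section \ref{sec:model} gives the model and the main results. Section \ref{sec:formula} derives the formula for $\VR$. Sections \ref{sec:rho} and \ref{sec:r} prove the two pairs of bounds. Section \ref{sec:sharp} shows sharpness and completes the proofs, and Section \ref{sec:conclusion} concludes. Throughout, $\theta=\sigma^2/2$ and $x^+=\max\{x,0\}$. We write $\mathcal P$ for the class of locally bounded measurable functions that grow at most polynomially at $+\infty$. A function is \emph{unimodal} if it is first nondecreasing and then nonincreasing, where either part may be empty. Differential equations with measurable coefficients hold almost everywhere, and their solutions are locally absolutely continuous.

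\section{Model and main results}\label{sec:model}

\subsection{Model}

The firm chooses prices $p_t\in[\underline p,\bar p]$, where $0\leq\underline p<\bar p$, and places orders that arrive at once. Let $y_t$ be the total quantity ordered in $[0,t]$. Cumulative demand and inventory are
\[
D_t=\int_0^t\mu(p_u)\dd u+\sigma B_t,\qquad Z_t=Z_{0-}-D_t+y_t,
\]
where $B$ is a standard Brownian motion, $\sigma>0$, and $Z_{0-}$ is a given number. Expected revenue accrues at rate $p_t\mu(p_t)$, and holding/shortage cost at rate $h(Z_t)$. An order of size $\xi$ costs $K+k\xi$, with $K,k>0$. The firm maximizes its expected long-run average profit over the admissible policies of \cite{Yao2017}. These are nonanticipating and do not order above some finite level, which may depend on the policy. We keep the assumptions of that paper.

\begin{assumption}\label{a:mu}
The function $\mu:[\underline p,\bar p]\to(0,\infty)$ is twice continuously differentiable, and $\mu'<0$.
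\end{assumption}

\begin{assumption}\label{a:h}
The function $h:\R\to[0,\infty)$ is strictly convex, polynomially bounded and continuously differentiable away from $0$, and $h(0)=0$.
\end{assumption}

Put $\lo=\mu(\bar p)$, $\hi=\mu(\underline p)$ and $r=\hi/\lo>1$. Let
\[
\pi(w)=\max_{p\in[\underline p,\bar p]}\mu(p)(p-w),
\]
and let $p_\pi(w)$ be the smallest maximizer. The function $\pi$ is convex, and $-\mu(p_\pi(w))$ is a subgradient at $w$. Hence $p_\pi$ is nondecreasing, and all difference quotients of $\pi$ lie in $[-\hi,-\lo]$. We do not need $\pi$ to be differentiable.

\begin{proposition}\label{prop:policy}
Under Assumptions \ref{a:mu} and \ref{a:h}, for each $\gamma\in\R$ the equation
\begin{equation}\label{eq:ode}
\theta w'(z)+\pi(w(z))-h(z)=\gamma,\qquad z\in\R,
\end{equation}
has a unique solution $w_\gamma\in\mathcal P$. Moreover, the following hold.
\begin{itemize}
\item[(1)] If $\gamma_1<\gamma_2$, then $(\gamma_2-\gamma_1)/\hi\leq w_{\gamma_1}-w_{\gamma_2}\leq(\gamma_2-\gamma_1)/\lo$.
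\item[(2)] There is $z_\gamma<0$ such that $w_\gamma'>0$ on $(-\infty,z_\gamma)$ and $w_\gamma'<0$ on $(z_\gamma,\infty)$. Also $w_\gamma(z)\to-\infty$ as $|z|\to\infty$.
\item[(3)] There is a unique $\gamma^*$ with $\int_\R(w_{\gamma^*}-k)^+\dd z=K$. Define
\[
[s^*,S^*]=\{w_{\gamma^*}\geq k\},\qquad p^*(z)=p_\pi(w_{\gamma^*}(z)).
\]
It is optimal to charge $p^*(Z_t)$ and to order up to $S^*$ whenever the inventory is at or below $s^*$. The optimal average profit is $\gamma^*$.
\end{itemize}
\end{proposition}

The unimodality and the optimality are due to \cite{Yao2017} when the free boundary problem of that paper has a solution. Any such solution lies in $\mathcal P$ and therefore equals $w_{\gamma^*}$. We prove the proposition in Appendix \ref{app}. Below, \emph{the optimal policy} always means this stationary policy.

\subsection{Main results}

Under the optimal policy, define
\[
Q=S^*-s^*,\qquad \Lambda=\lim_{t\to\infty}\frac{\E[y_t]}{t},\qquad
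\VR=\lim_{t\to\infty}\frac{\Var(y_t)}{\sigma^2t},\qquad \rho=\frac{\Lambda Q}{\sigma^2}.
\]
The limits exist by Proposition \ref{prop:formula}. The mean time between orders is $Q/\Lambda$. Thus $\rho$ is the squared order quantity divided by the variance of the demand shocks over a period of that length.

\begin{theorem}\label{thm:rho}
Under Assumptions \ref{a:mu} and \ref{a:h}, the following hold.
\begin{itemize}
\item[(1)] The optimal policy satisfies
\begin{equation}\label{eq:rhobounds}
1-\frac{9}{4\rho}\leq\VR\leq\max\Big\{1,\frac{2\rho}{3}\Big\}.
\end{equation}
The second inequality is strict unless $p^*$ is almost everywhere constant on $[s^*,\infty)$.
\item[(2)] Fix $\sigma$, $h$ and $\rho_0\geq3/2$. There is a sequence of demand functions, price intervals and ordering costs along which $(\rho,\VR)\to(\rho_0,2\rho_0/3)$.
\end{itemize}
In particular, $\rho\leq3/2$ implies $\VR\leq1$, and no larger constant has this property.
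\end{theorem}

For the second result, define
\begin{equation}\label{eq:Rpm}
R_-(r)=\min_{1/r\leq\eta\leq1}\int_0^1\Big(\frac{u}{\min\{r\eta u,\,1-\eta+\eta u\}}\Big)^2\dd u,
\qquad
R_+(r)=\frac{4(r^2+r+1)^3}{27r^2(r+1)^2}.
\end{equation}
The integral equals $1$ at $\eta=1/r$ and at $\eta=1$. For other $\eta$ and $0<u<1$, the denominator lies strictly between $u$ and $1$. Hence $1/3<R_-(r)<1$, and the minimum is attained at an interior $\eta$. Taking $\eta=r^{-1/2}$ shows that $R_-(r)\to1/3$ as $r\to\infty$.

\begin{theorem}\label{thm:r}
Under Assumptions \ref{a:mu} and \ref{a:h}, the following hold.
\begin{itemize}
\item[(1)] The optimal policy satisfies $R_-(r)<\VR<R_+(r)$.
\item[(2)] Fix $\sigma$, $h$ and $r>1$. Every number in $(R_-(r),R_+(r))$ is the variance ratio for some ordering costs and some demand function and price interval with $\hi/\lo=r$.
\end{itemize}
In particular, the set of all variance ratios in the model is $(1/3,\infty)$.
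\end{theorem}

For instance, if the lowest price draws twice the demand of the highest, the range is about $(0.66,1.41)$. The third result gives the direction of the effect in terms of the data.

\begin{theorem}\label{thm:sign}
Let Assumptions \ref{a:mu} and \ref{a:h} hold. Suppose that $\mu(p)(p-k)$ has a unique maximizer and that it lies in $(\underline p,\bar p)$.
\begin{itemize}
\item[(1)] With the other data fixed, $\VR<1$ for all sufficiently small $K$. If $h(z)-c_hz^2/2$ is convex for some $c_h>0$, it suffices that $K\leq9c_h\sigma^6/(32r\hi^4)$.
\item[(2)] Put $w^0_\gamma=\pi^{-1}(\gamma+h)$, and let $\gamma_0$ solve $\int_\R(w^0_{\gamma_0}-k)^+\dd z=K$. Let $[s_0,S_0]=\{w^0_{\gamma_0}\geq k\}$ and $\lambda_0=\mu(p_\pi(w^0_{\gamma_0}))$. With the other data fixed,
\begin{equation}\label{eq:smallnoise}
\lim_{\sigma\to0}\VR=\frac{(S_0-s_0)^2\int_{s_0}^{S_0}\lambda_0^{-3}\dd z}{\big(\int_{s_0}^{S_0}\lambda_0^{-1}\dd z\big)^3}>1.
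\end{equation}
\end{itemize}
\end{theorem}

Thus, for strongly convex $h$, the same firm smooths its orders in a noisy market and amplifies them in a quiet one.

\begin{remark}
For $t\geq0$ we have
\[
s^*\leq Z_t\leq\max\{Z_{0-},S^*\}+\sup_{u\leq t}\{-\lo(t-u)-\sigma(B_t-B_u)\}.
\]
So $Z_t$ is bounded in $L^2$, and $D_t$ and $y_t$ have the same long-run variance rate. The effect measured by $\VR$ is therefore invisible in a comparison of orders with observed sales. It appears when orders are compared with those placed under a fixed price.
\end{remark}

\begin{remark}
With unit Poisson demand, as in \cite{CZ2006}, a cycle is a sum of $Q$ independent exponential times, with means $m_1,\dots,m_Q$, say. The long-run variance-to-mean ratio of orders is $Q\sum_im_i^2/(\sum_im_i)^2$, which is never below its fixed-price value $1$. Smoothing in this sense does not occur in that model.
\end{remark}

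The results have the following interpretation. In Section \ref{sec:formula} we compute the marginal delay $m(z)$ of the next order caused by extra stock at level $z$. A small demand shock at that level changes long-run cumulative orders by $\Lambda m(z)$ times its size, and $\VR$ is the time average of $(\Lambda m(Z_t))^2$. The multiplier $\Lambda m$ has mean $1$ over $[s^*,S^*]$. Inside this interval, the inventory lingers where the price, and typically the multiplier, is high. This pushes $\VR$ up. Above $S^*$, markdowns make the multiplier small, which pushes $\VR$ down. The second force matters when the noise is large relative to the order quantity.

\begin{example}
Let $\mu(p)=a_0-p$ with $a_0>\bar p$, and let $h(z)=z^2$. Suppose that $\gamma_0>0$, $\underline p<(a_0+k)/2$ and $\bar p>a_0-\sqrt{\gamma_0}$. Then $\lambda_0(z)=\sqrt{\gamma_0+z^2}$ on $[s_0,S_0]$, and \eqref{eq:smallnoise} becomes
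\[
\lim_{\sigma\to0}\VR=\frac{\sinh^3u}{u^3\cosh u},\qquad\text{where $u>0$ and }\cosh^2u=\frac{\pi(k)}{\gamma_0}.
\]
Here $\gamma_0/\pi(k)$ is the fraction of the profit that remains after inventory costs. The limit is about $1.14$ when this fraction is $1/4$, and it grows without bound as the fraction tends to zero.
\end{example}

To prove the theorems, we write $\VR$ in terms of two linear differential equations whose coefficient is the optimal demand rate. We bound the solutions using only the shape of this coefficient. We then construct instances whose optimal policies approach the extreme shapes.

\section{A formula for the variance ratio}\label{sec:formula}

For a measurable function $a$ bounded between two positive constants, and for $f\in\mathcal P$, define
\[
G_af(x)=\frac1\theta\int_x^\infty\exp\Big(-\frac1\theta\int_x^za(u)\dd u\Big)f(z)\dd z.
\]
Since $G_aa=1$, the number $G_af(x)$ is a weighted average of $f/a$ over $[x,\infty)$.

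\begin{lemma}\label{lem:G}
The function $u=G_af$ is the only solution in $\mathcal P$ of $\theta u'=au-f$. If $f/a$ is unimodal on $[s,\infty)$ with a finite peak $z_0$, then $u$ is unimodal there, with a peak in $[s,z_0]$.
\end{lemma}

\begin{proof}
Differentiation gives the equation. Nonzero solutions of $\theta u'=au$ grow exponentially, which gives uniqueness.

Put $\varphi=f/a$, so that $\theta u'=a(u-\varphi)$. On $[z_0,\infty)$ we have $u\leq\varphi$. Suppose $u(x_1)\geq\varphi(x_1)$ for some $x_1<z_0$. For $x<x_1$, the value $u(x)$ is an average of $u(x_1)$ and the values of $\varphi$ on $[x,x_1]$, so $u(x)\geq\varphi(x)$. Hence $u'$ is first nonnegative and then nonpositive.
\end{proof}

Let $\lambda:\R\to[\lo,\hi]$ be measurable and let $s<S$. The equation $\mathrm{d}X_t=-\lambda(X_t)\dd t-\sigma\dd B_t$ with $X_0=S$ has a unique strong solution \citep{Zvonkin1974}. Let $\tau$ be the time at which it first hits $s$.

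\begin{lemma}\label{lem:cycle}
For $f\in\mathcal P$,
\[
\int_0^\tau f(X_t)\dd t=\int_s^SG_\lambda f(z)\dd z-\sigma\int_0^\tau G_\lambda f(X_t)\dd B_t,
\]
and the stochastic integral is the terminal value of an $L^2$-bounded martingale.
\end{lemma}

\begin{proof}
The function $F(z)=\int_s^zG_\lambda f$ has a locally Lipschitz derivative and satisfies $\theta F''-\lambda F'=-f$. It\^o's formula gives the identity. For $t\leq\tau$ we have $s\leq X_t\leq S-\lo t-\sigma B_t$. Hence $\tau$ and $\sup_{t\leq\tau}|X_t|$ have all moments, which gives the $L^2$ bound.
\end{proof}

Write $\av f=(S-s)^{-1}\int_s^Sf\dd z$. Define $m=G_\lambda1$ and $v=G_\lambda(m^2)$, so that
\begin{equation}\label{eq:mv}
\theta m'=\lambda m-1,\qquad\theta v'=\lambda v-m^2,\qquad 1/\hi\leq m\leq1/\lo.
\end{equation}

\begin{proposition}\label{prop:formula}
Consider an $(s,S)$ policy under which the demand rate at inventory level $z$ is $\lambda(z)$. The limits defining $\Lambda$ and $\VR$ exist, and
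\begin{equation}\label{eq:formula}
\Lambda=\frac1{\av m},\qquad\VR=\frac{\av v}{\av m^3}.
\end{equation}
\end{proposition}

\begin{proof}
Put $Q=S-s$. Lemma \ref{lem:cycle} with $f=1$ gives $\E[\tau]=Q\av m$ and $\Var(\tau)=\sigma^2\E\int_0^\tau m(X_t)^2\dd t$. The same lemma with $f=m^2$ then gives $\Var(\tau)=\sigma^2Q\av v$.

The number $N_t$ of orders in $(0,t]$ is a delayed renewal process whose delay and cycle length have finite second moments. Hence $\E[N_t]/t\to1/\E[\tau]$ and $\Var(N_t)/t\to\Var(\tau)/\E[\tau]^3$; see \citet[Chapter V]{Asmussen2003}. Since $y_t=y_0+QN_t$, the result follows.
\end{proof}

For constant $\lambda$ we have $m=1/\lambda$ and $v=1/\lambda^3$, so $\VR=1$. From now on $s=s^*$, $S=S^*$ and $\lambda(z)=\mu(p^*(z))$. The next lemma collects what we use about optimality.

\begin{lemma}\label{lem:shape}
Under the optimal policy, the following hold.
\begin{itemize}
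\item[(1)] $\lambda\leq\lambda(S)$ on $[s,S]$, and $\lambda$ is nondecreasing on $[S,\infty)$.
\item[(2)] $m(S)\leq1/\lambda(S)$ and $v(S)\leq m(S)^3$.
\item[(3)] $m(z+Q)\leq m(z)$ for all $z\geq s$.
\item[(4)] The function $q=v/m$ satisfies $\theta q'=q/m-m$ and is unimodal on $[s,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (1) holds because $\mu\circ p_\pi$ is nonincreasing, $w_{\gamma^*}\geq k=w_{\gamma^*}(S)$ on $[s,S]$, and $w_{\gamma^*}$ decreases on $[S,\infty)$.

On $[S,\infty)$, averaging gives $m\leq1/\lambda$, so $m$ is nonincreasing there. Hence $v(S)\leq m(S)^2G_\lambda1(S)$, which proves (2).

By (1), $\lambda(z+Q)\geq\lambda(z)$ for $z\geq s$. Part (3) follows from the definition of $G_\lambda1$.

The equation in (4) follows from \eqref{eq:mv}, and it shows that $q=G_{1/m}m$. Since $1/\lambda$ is unimodal, Lemma \ref{lem:G} shows that $m$ is unimodal. Then $m^2$ is unimodal, and a second use of the lemma shows that $q$ is.
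\end{proof}

\section{Bounds for a given order quantity}\label{sec:rho}

In this section we prove Theorem \ref{thm:rho}(1). The upper bound rests on the following integral inequality.

\begin{lemma}\label{lem:key}
Let $a:[0,L]\to[0,1]$ be measurable. Let $\delta$, $u_1$ and $u_2$ vanish at $0$ and solve
\[
\delta'=1-a(1+\delta),\qquad u_1'=\delta-au_1,\qquad u_2'=\delta^2-au_2.
\]
Then $\delta\geq0$. Put $A=\int_0^L\delta$, and define $\kappa\geq0$ by $3\kappa(1+\kappa)=A$. Then
\begin{equation}\label{eq:key}
\int_0^L(2u_1+u_2)\leq2A+\frac{A^2}3+2\kappa A,
\end{equation}
with strict inequality if $A>0$.
\end{lemma}

\begin{proof}
Since $\delta'+a\delta=1-a\geq0$, the functions $\delta$, $u_1$ and $u_2$ are nonnegative. Let $\alpha(\zeta)=\int_0^\zeta\delta$. From $\delta'\leq1$ we get $\delta^2\leq2\alpha$. Integrals without limits are over $[0,L]$, and we put
\[
H=\int\frac{\delta^2}{1+\delta}.
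\]
The proof has three steps.

(a) We first bound $\int u_2$. Define $F_1=2\alpha(1+\delta)-\delta^2-3u_2$ and $F_2=3u_2-2\alpha\delta$. Both vanish at $0$, and differentiation gives
\[
F_1'+aF_1=(2\alpha-\delta^2)+a\delta(2+\delta),\qquad
F_2'+F_2=a\delta^2-(1-a)F_1.
\]
The first equation shows that $F_1\geq0$. The second then gives $F_2(\zeta)\leq\int_0^\zeta e^{-(\zeta-x)}a(x)\delta(x)^2\dd x$. Integrating, and using $a=(1-\delta')/(1+\delta)$, we obtain
\begin{equation}\label{eq:u2}
3\int u_2-A^2=\int F_2\leq\int a\delta^2=H-\int_0^{\delta(L)}\frac{x^2}{1+x}\dd x\leq H.
\end{equation}

(b) We next treat $\int u_1$ and $H$ together. Let $\beta=u_1/(1+\delta)$. Then
\[
\beta\geq0,\qquad\beta(0)=0,\qquad\beta'=\frac{\delta-\beta}{1+\delta}.
\]
Put $M=\max\beta$ and $\Delta=\int(\delta-\beta)$. Since $u_1=\beta+\beta\delta$,
\begin{equation}\label{eq:u1}
\int u_1=A-\Delta+MA-\int(M-\beta)\delta.
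\end{equation}
The identity $\delta-\beta=(\delta-\beta)^2/(1+\delta)+(1+\beta)\beta'$ gives
\begin{equation}\label{eq:Delta}
\Delta\geq\int\frac{(\delta-\beta)^2}{1+\delta}.
\end{equation}
Moreover,
\[
A-H=\int\frac{\delta}{1+\delta}=\beta(L)+\int\beta-\int\frac{\beta\delta}{1+\delta}\geq A-\Delta-M(A-H).
\]
As $\Delta\geq0$, this yields $H\leq\Delta+MA/(1+M)$. Combining it with \eqref{eq:u2}--\eqref{eq:Delta}, we get
\begin{equation}\label{eq:Y}
\int(2u_1+u_2)\leq2A+\frac{A^2}3+2(M_1A-I),
\end{equation}
where
\[
M_1=M+\frac{M}{6(1+M)},\qquad I=\int\Big[(M-\beta)\delta+\frac56\,\frac{(\delta-\beta)^2}{1+\delta}\Big].
\]

(c) It remains to show that $I\geq(M_1-\kappa)A$. The integrand of $I$ is nonnegative. At a point where $d=\delta-\beta>0$, the integrand divided by $\beta'$ equals
\[
(M-\beta)\Big[\frac{(\beta+d)^2}{d}+1+\frac\beta d\Big]+\frac56d.
\]
By the arithmetic--geometric mean inequality, this is at least
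\[
\psi(\beta):=(M-\beta)(4\beta+1)+2\sqrt{\tfrac56\,\beta(M-\beta)}.
\]
So the integrand is at least $\psi(\beta)(\beta')^+$ everywhere. The function $\beta$ rises from $0$ to $M$, and the half-disc integral $\int_0^M\sqrt{x(M-x)}\dd x$ is at least $0.39M^2$. Therefore
\begin{equation}\label{eq:I}
I\geq\int_0^M\psi(x)\dd x\geq\frac23M^3+\frac12M^2+0.78\sqrt{\tfrac56}\,M^2\geq\frac23M^3+\frac65M^2.
\end{equation}
On the other hand, maximizing each term over $\kappa\geq0$ gives
\[
(M_1-\kappa)A=3\kappa(M_1-\kappa)+3\kappa^2(M_1-\kappa)\leq\frac34M_1^2+\frac49M_1^3.
\]
Since $M_1\leq7M/6$ and $M_1\leq M+1/6$, the right side is at most
\[
\frac{49}{81}M^3+\Big(\frac{49}{48}+\frac{49}{486}\Big)M^2.
\]
These two coefficients are smaller than $2/3$ and $6/5$, respectively. Hence \eqref{eq:Y} and \eqref{eq:I} give \eqref{eq:key}. If $A>0$, then $M>0$ and the inequality is strict.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rho}(1)}]
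We begin with the upper bound. Let $m_0=m(S)$, and use the variable $\zeta=(S-z)/(\theta m_0)\in[0,L]$, where $L=Q/(\theta m_0)$. As functions of $\zeta$, put
\[
a=m_0\lambda,\qquad\delta=m/m_0-1,\qquad\tilde v=v/m_0^3.
\]
By Lemma \ref{lem:shape}(1) and (2), $0<a\leq1$ and $\tilde v(0)\leq1$. By \eqref{eq:mv}, $\delta$ is as in Lemma \ref{lem:key} and $\tilde v'=(1+\delta)^2-a\tilde v$. The function $1+\delta+2u_1+u_2$ solves this last equation with initial value $1$, so it dominates $\tilde v$. Put $V=\int_0^L\tilde v$ and $T=L+A$. Then \eqref{eq:formula} gives
\[
\VR=\frac{L^2V}{T^3},\qquad2\rho=\frac{L^2}{T}.
\]
Let $L_0=3(1+\kappa)$, so that $A=\kappa L_0$. Lemma \ref{lem:key} yields
\begin{equation}\label{eq:V}
V\leq L+3A+\frac{A^2}3+2\kappa A=L+3A+\frac{3A^2}{L_0}+\frac{A^3}{L_0^2}.
\end{equation}

If $L\leq L_0$, the right side is at most $(L+A)^3/L^2$, and so $\VR\leq1$. If $L>L_0$, put $T_0=L_0+A=3(1+\kappa)^2$, and note that $L_0^2=3T_0$ and $T>T_0\geq3$. The right side of \eqref{eq:V} then equals
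\[
\frac{T_0^3}{L_0^2}+L-L_0=\frac{T_0^2}3+T-T_0\leq\frac{T^2}3.
\]
Hence $\VR\leq L^2/(3T)=2\rho/3$.

In both cases the inequality is strict if $A>0$. If $A=0$, then $\lambda=1/m_0$ almost everywhere on $[s,S]$, and Lemma \ref{lem:shape}(1) and (2) force $m(S)=1/\lambda(S)$. But $m(S)$ is an average, with positive weights, of the nonincreasing function $1/\lambda$ on $[S,\infty)$. So $\lambda=\lambda(S)$ almost everywhere on $[s,\infty)$, and $p^*$ is almost everywhere constant.

For the lower bound, use instead $\zeta=(S-z)/(\theta\av m)\in[0,2\rho]$. Put $\hat m=m/\av m$ and $\hat q=q/\av m^2$. Then
\[
\hat q'=\hat m-\frac{\hat q}{\hat m},\qquad\int_0^{2\rho}\hat m=2\rho,\qquad\int_0^{2\rho}\hat q\hat m=2\rho\,\VR.
\]
We claim that
\begin{equation}\label{eq:pointwise}
\hat q\hat m+(3-\hat q)^+(\hat q')^+\geq3\hat m-2.
\end{equation}
This is clear if $\hat q\geq3$. If $\hat q\geq\hat m^2$, it follows from $\hat m^3\geq3\hat m-2$. In the remaining case, the left side equals
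\[
3\hat m-(3-\hat q)\hat q/\hat m\geq3\hat m-(3-\hat q)\sqrt{\hat q}\geq3\hat m-2.
\]
Since $\hat q$ is positive and unimodal, the second term of \eqref{eq:pointwise} has integral at most $\int_0^3(3-x)\dd x=9/2$. Integrating \eqref{eq:pointwise} gives $2\rho\,\VR\geq2\rho-9/2$.
\end{proof}

\begin{remark}
The upper bound fails for general price curves. Fix $s<b$, and take $\lambda=\hi$ below $b$ and $\lambda=\lo$ above $b$. Then $m(z)>m(s)$ for $z>s$, so $v(s)>m(s)^3$. As $S\downarrow s$, we have $\rho\to0$ while $\VR\to v(s)/m(s)^3>1$.
\end{remark}

\section{Bounds for a given range of demand rates}\label{sec:r}

In this section we prove Theorem \ref{thm:r}(1). The lower bound comes from a pointwise estimate.

\begin{lemma}\label{lem:point}
Fix $x$ and put $\eta=\lo m(x)\in[1/r,1]$. Then $v(x)/m(x)^3$ is at least the integral in \eqref{eq:Rpm}. Equality holds if, for some $b>x$, we have $\lambda=\lo$ on $(x,b)$ and $\lambda=\hi$ on $(b,\infty)$.
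\end{lemma}

\begin{proof}
For $z\geq x$, let $E(z)=\exp(-\theta^{-1}\int_x^z\lambda)$ and $U(z)=E(z)m(z)/m(x)$. By \eqref{eq:mv}, $U'=-E/(\theta m(x))$. Both $E$ and $U$ decrease from $1$ to $0$. Taking $U$ as the variable of integration gives
\[
\frac{v(x)}{m(x)^3}=\int_0^1\Big(\frac UE\Big)^2\dd U,\qquad\frac{\mathrm{d}E}{\mathrm{d}U}=\lambda m(x)\in[\eta,r\eta].
\]
The slope bounds imply $E\leq\min\{r\eta U,\,1-\eta+\eta U\}$. This is an equality for the stated $\lambda$.
\end{proof}

For the upper bound we use the classical Kantorovich-type reverse of Jensen's inequality.

\begin{lemma}\label{lem:cube}
If $\varphi:[s,S]\to[1/\hi,1/\lo]$ is continuous, then $\av{\varphi^3}<R_+(r)\av\varphi^3$.
\end{lemma}

\begin{proof}
By scaling, assume that $1\leq\varphi\leq r$. Convexity gives $\av{\varphi^3}\leq(r^2+r+1)\av\varphi-r(r+1)$. The function
\begin{equation}\label{eq:chord}
x\mapsto\frac{(r^2+r+1)x-r(r+1)}{x^3}
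\end{equation}
has maximum $R_+(r)$ on $[1,r]$, attained only at $x=3r(r+1)/(2(r^2+r+1))\in(1,r)$. Equality in both steps would require $\varphi$ to take the values $1$ and $r$ and no others. This contradicts continuity.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:r}(1)}]
Lemma \ref{lem:point} and Jensen's inequality give
\[
\av v\geq R_-(r)\av{m^3}\geq R_-(r)\av m^3.
\]
If both were equalities, $m$ and $v=R_-(r)m^3$ would be constant on $[s,S]$. Then \eqref{eq:mv} would give $v=m^3$, which contradicts $R_-(r)<1$.

For the upper bound, we wrap the occupation density of a cycle around a circle of length $Q$. For $z\geq s$, let
\[
g(z)=\frac1\theta\int_s^{\min\{z,S\}}\exp\Big(-\frac1\theta\int_x^z\lambda\Big)\dd x.
\]
Then $g(s)=0$, $\theta g'=1_{(s,S)}-\lambda g$, and $g$ decays exponentially. By Fubini's theorem, $\int_s^SG_\lambda f=\int_s^\infty gf$. Define
\[
\hat g(z)=\sum_{n\geq0}g(z+nQ),\qquad z\in[s,S].
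\]
Taking $f=1$, and then $f=m^2$ together with Lemma \ref{lem:shape}(3), we get
\begin{equation}\label{eq:fold}
\av{\hat g}=\av m,\qquad\av v\leq\av{\hat gm^2}.
\end{equation}

Since $g(s)=0$, we have $\hat g(s)=\hat g(S)$. The periodic extension of $\hat g$ is therefore Lipschitz, and it satisfies
\[
1-\hi\hat g\leq\theta\hat g'\leq1-\lo\hat g.
\]
Thus $e^{\lo z/\theta}(\hat g-1/\lo)$ is nonincreasing on $\R$ and tends to $0$ at $-\infty$, so $\hat g\leq1/\lo$. In the same way, $\hat g\geq1/\hi$. Now \eqref{eq:fold}, H\"older's inequality and Lemma \ref{lem:cube} give
\[
\av v\leq\av{\hat g^3}^{1/3}\av{m^3}^{2/3}<R_+(r)\av m^3.\qedhere
\]
\end{proof}

\section{Sharpness and the direction of the effect}\label{sec:sharp}

We first construct a family of instances in which the optimal policy uses two prices. It is a shifted version of Example 1 in \cite{Yao2017}. Fix $\sigma$, $h$ and two numbers $0<\lo<\hi$. For $c>0$, let
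\[
\mu(p)=\frac1{p-c},\qquad p\in[c+1/\hi,\,c+1/\lo].
\]
Then $\mu(p)(p-w)=1+\mu(p)(c-w)$. So $\mu(p_\pi(w))$ equals $\lo$ for $w>c$ and $\hi$ for $w\leq c$. By uniqueness in \eqref{eq:ode}, the function $W_\gamma=w_\gamma-c$ does not depend on $c$. Let
\[
\Theta=\{(\gamma,\ell)\in\R^2:\ell<\max W_\gamma\}.
\]
Given $(\gamma,\ell)\in\Theta$, choose $c>|\ell|$, $k=c+\ell$ and $K=\int_\R(W_\gamma-\ell)^+\dd z$. By Proposition \ref{prop:policy}, the optimal policy of this instance has $\gamma^*=\gamma$ and
\begin{equation}\label{eq:twoprice}
[s,S]=\{W_\gamma\geq\ell\},\qquad
\lambda=\begin{cases}\lo&\text{on }J=\{W_\gamma>0\},\\ \hi&\text{elsewhere.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:family}
The instances \eqref{eq:twoprice} have the following properties.
\begin{itemize}
\item[(1)] Their variance ratios form an interval.
\item[(2)] For any $0<j<Q_0$, there is an instance in which $Q=Q_0$ and $J$ is a subinterval of $[s,S]$ of length $j$.
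\item[(3)] For any $d>0$, there is $\gamma$ such that $z_\gamma\in J$ and $\sup J-z_\gamma=d$.
\end{itemize}
\end{lemma}

\begin{proof}
By Proposition \ref{prop:policy}(1), $W_\gamma$ is continuous in $\gamma$, uniformly in $z$. Together with Proposition \ref{prop:policy}(2), this shows that $s$, $S$, $z_\gamma$ and the endpoints of a nonempty $J$ are continuous in the parameters. Also $\lambda$ converges almost everywhere when the parameters converge. By dominated convergence, $\VR$ is continuous on the connected set $\Theta$. This proves (1).

As $\gamma$ increases to the value at which $\max W_\gamma=0$, the interval $J$ shrinks to a point. As $\gamma\to-\infty$, it increases to $\R$, while $z_\gamma<0$. Hence both the length of $J$ and $\sup J-z_\gamma$ take every positive value. Finally, as $\ell$ decreases from $0$ to $-\infty$, the length $Q$ increases continuously from that of $J$ to infinity.
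\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rho}(2)}]
Use Lemma \ref{lem:family}(2) with $j=1$ and $Q=\sqrt{\rho_0}$, and let $\lo\to0$ and $\hi\to\infty$. Translate the inventory axis in each instance so that $J=(0,1)$.

On $[1,\infty)$ we have $m=1/\hi$ and $v=1/\hi^3$. By \eqref{eq:mv}, uniformly on $[0,1]$,
\[
m(z)\to\frac{1-z}{\theta},\qquad v(z)\to\frac{(1-z)^3}{3\theta^3}.
\]
For $z\leq0$ we have
\[
m(z)\leq1/\hi+m(0)e^{\hi z/\theta},\qquad v(z)\leq(\sup m^2)/\hi+v(0)e^{\hi z/\theta}.
\]
Hence $\int_s^Sm\to1/(2\theta)$ and $\int_s^Sv\to1/(12\theta^3)$. By \eqref{eq:formula}, $\rho\to Q^2=\rho_0$ and $\VR\to2Q^2/3=2\rho_0/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:r}(2)}]
Fix $\lo$ and $\hi=r\lo$. By part (1) of the theorem and Lemma \ref{lem:family}(1), it suffices to approach the two endpoints.

Use Lemma \ref{lem:family}(2) with $j=\chi Q$ for a fixed $\chi\in(0,1)$, and let $Q\to\infty$. The values $m(z)$ and $v(z)$ are averages of $1/\lambda$ and $m^2/\lambda$, and the weight beyond $z+u$ is at most $e^{-\lo u/\theta}$. So $m-\lambda^{-1}$ and $v-\lambda^{-3}$ decay exponentially in the distance from the endpoints of $J$, uniformly in $Q$. Their integrals over $[s,S]$ stay bounded, and therefore
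\[
\VR\to\frac{\chi r^3+1-\chi}{(\chi r+1-\chi)^3}.
\]
This is the function \eqref{eq:chord} at $x=\chi r+1-\chi$. It equals $R_+(r)$ for a suitable $\chi$.

Next take $\gamma$ as in Lemma \ref{lem:family}(3), and let $\ell\uparrow\max W_\gamma$. Then $[s,S]$ shrinks to $z_\gamma$, and $\VR\to v(z_\gamma)/m(z_\gamma)^3$. By Lemma \ref{lem:point}, this limit is the integral in \eqref{eq:Rpm} with
\[
\eta=\lo m(z_\gamma)=1-(1-1/r)e^{-\lo d/\theta}.
\]
As $d$ varies, $\eta$ takes every value in $(1/r,1)$, including a minimizer in \eqref{eq:Rpm}.

The last assertion of the theorem follows from $R_-(r)>1/3$ and from the limits $R_-(r)\to1/3$ and $R_+(r)\to\infty$ as $r\to\infty$.
\end{proof}

We now return to a general demand function.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sign}}]
(1) On $[s,S]$ we have $p^*\geq p_\pi(k)>\underline p$. When $w$ is sufficiently negative, $\mu(p)(p-w)$ decreases in $p$, so $p^*(z)=\underline p$ for large $z$. Thus $p^*$ is not almost everywhere constant. Since $\Lambda\leq\hi$, Theorem \ref{thm:rho} gives $\VR<1$ whenever
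\begin{equation}\label{eq:smallQ}
Q\leq3\sigma^2/(2\hi).
\end{equation}
As $K\downarrow0$, the number $\gamma^*$ increases to the value of $\gamma$ at which $\max w_\gamma=k$. By Proposition \ref{prop:policy}(1) and (2), $Q\to0$. This proves the first claim.

For the second claim, write $w=w_{\gamma^*}$ and $z^*=z_{\gamma^*}$. By \eqref{eq:wprime}, $w'=-mn$ with $n=G_\lambda h'/m$. Differentiation gives $\theta n'=(n-h')/m$, so $n=G_{1/m}(h'/m)$. Thus $n(z)$ is an average of $h'$ over $[z,\infty)$, and the weight beyond $z+u$ is at least $e^{-\hi u/\theta}$. Strong convexity gives $n-h'\geq c_h\theta/\hi$, and hence $n'\geq c_h/r$. Since $n(z^*)=0$, we get $|w'(z)|\geq c_h|z-z^*|/(r\hi)$. Integration by parts now gives
\[
K=\int_s^S|z-z^*|\,|w'(z)|\dd z\geq\frac{c_hQ^3}{12r\hi}.
\]
So the stated bound on $K$ implies \eqref{eq:smallQ}.

(2) The function $w_\gamma^0$ is locally Lipschitz, with $|(w_\gamma^0)'|\leq|h'|/\lo$. Subtracting $\pi(w_\gamma^0)-h=\gamma$ from \eqref{eq:ode} and using Lemma \ref{lem:G} gives
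\[
w_\gamma-w_\gamma^0=\theta\,G_a\big((w_\gamma^0)'\big),
\]
where $a$ takes values in $[\lo,\hi]$ and $-a$ is a difference quotient of $\pi$. Hence $w_\gamma\to w_\gamma^0$ locally uniformly as $\sigma\to0$.

For $\gamma<\pi(k)$, the set $\{w_\gamma^0\geq k\}=\{h\leq\pi(k)-\gamma\}$ is a compact interval. Because $w_\gamma$ is unimodal, $\{w_\gamma\geq k\}$ converges to this interval, and $\int(w_\gamma-k)^+\to\int(w_\gamma^0-k)^+$. The last integral decreases continuously and strictly from $\infty$ to $0$ as $\gamma$ runs over $(-\infty,\pi(k))$. It follows that $\gamma_0$ is well defined and that $\gamma^*\to\gamma_0$. By Proposition \ref{prop:policy}(1), $w_{\gamma^*}\to w_{\gamma_0}^0$ locally uniformly, and $(s,S)\to(s_0,S_0)$.

For all but countably many $z$, the monotone function $p_\pi$ is continuous at $w^0_{\gamma_0}(z)$. For such $z$, we have $\lambda(x)\to\lambda_0(z)$ as $(\sigma,x)\to(0,z)$. The averaging weights in $G_\lambda$ concentrate at $x$ as $\sigma\to0$. So $m(x)\to\lambda_0(z)^{-1}$, and then $v(x)\to\lambda_0(z)^{-3}$. Bounded convergence in \eqref{eq:formula} gives the limit in \eqref{eq:smallnoise}.

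By Jensen's inequality, the limit exceeds $1$ unless $\lambda_0$ is almost everywhere constant on $[s_0,S_0]$. An interior maximizer $p$ of $\mu(p)(p-w)$ determines $w$ through $w=p+\mu(p)/\mu'(p)$. Hence $\lambda_0\neq\mu(p_\pi(k))$ on $(s_0,S_0)$. On the other hand, uniqueness of the maximizer at $k$ gives $\lambda_0(z)\to\mu(p_\pi(k))$ as $z\to S_0$. So $\lambda_0$ is not almost everywhere constant.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For Brownian demand with a constant variance rate, we have determined how far the optimal stationary pricing policy can move the long-run variance of orders. It can remove any fraction below two thirds, and it can amplify without bound. Amplification requires $\Lambda Q>\frac32\sigma^2$, and this constant is the best possible. The sharpness statements range over all demand functions allowed by Assumption \ref{a:mu}, so narrower bounds may hold within a parametric family. We have not optimized the constant $9/4$ in \eqref{eq:rhobounds}.

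\appendix

\section{Proof of Proposition \ref{prop:policy}}\label{app}

We use Lemmas \ref{lem:G} and \ref{lem:cycle}, which do not depend on the proposition. By Lemma \ref{lem:G}, a function $w\in\mathcal P$ solves \eqref{eq:ode} if and only if
\begin{equation}\label{eq:fixed}
w=G_{\hi}\big(\pi(w)+\hi w-h-\gamma\big).
\end{equation}
Choose $n$ with $h(z)=O(|z|^n)$ as $|z|\to\infty$, and choose $b>n\theta/\lo$. Put $\omega(z)=(b+|z|)^n$. Since $\omega(z+u)\leq\omega(z)e^{nu/b}$ for $u\geq0$, we have $G_{\hi}\omega\leq\omega/(\hi-n\theta/b)$. The map $w\mapsto\pi(w)+\hi w$ has Lipschitz constant at most $\hi-\lo$. So the right side of \eqref{eq:fixed} is a contraction on the continuous functions with finite norm $\sup|w|/\omega$. Its fixed point is a continuously differentiable solution.

(1) Let $w_1,w_2\in\mathcal P$ be solutions for $\gamma_1\leq\gamma_2$. Write $\pi(w_1)-\pi(w_2)=-a(w_1-w_2)$ with $\lo\leq a\leq\hi$. Lemma \ref{lem:G} gives $w_1-w_2=(\gamma_2-\gamma_1)G_a1$. This proves uniqueness and (1).

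(2) Let $w=w_\gamma$. Writing $\pi(w)=\pi(0)-aw$ in the same way gives $w=G_a(\pi(0)-\gamma-h)$. Since $h(z)\to\infty$, we get $w(z)\to-\infty$ as $|z|\to\infty$.

Put $\lambda=\mu(p_\pi(w))$. The subgradient inequality shows that $(\pi\circ w)'=-\lambda w'$ wherever the left side exists. By \eqref{eq:ode}, $w'$ is locally Lipschitz and lies in $\mathcal P$, and $h'\in\mathcal P$ by convexity. Hence
\begin{equation}\label{eq:wprime}
\theta w''=\lambda w'+h',\qquad w'=-G_\lambda h'.
\end{equation}
In particular, $w'<0$ on $[0,\infty)$. On $(-\infty,0)$ we have $h'<0$, so $w'(z)\exp(-\theta^{-1}\int_0^z\lambda)$ is strictly decreasing there. It is positive somewhere, because $w(z)\to-\infty$ as $z\to-\infty$. This proves (2).

(3) By (1) and (2), $\int(w_\gamma-k)^+$ is finite and continuous in $\gamma$, and it decreases strictly while positive. It tends to $\infty$ as $\gamma\to-\infty$ and vanishes for large $\gamma$. So $\gamma^*$ exists and is unique.

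Let $w=w_{\gamma^*}$ and $\lambda=\mu(p^*)$. Equation \eqref{eq:ode} says that $w=G_\lambda(p^*\lambda-h-\gamma^*)$. By Lemma \ref{lem:cycle}, the expected profit of a cycle is
\[
\gamma^*\E[\tau]+\int_{s^*}^{S^*}w\dd z-K-k(S^*-s^*)=\gamma^*\E[\tau].
\]
By the renewal reward theorem, the policy earns $\gamma^*$ per unit of time.

For optimality we use Proposition 3.1 of \cite{Yao2017}. It states that no admissible policy has average profit above $\gamma^*$ if there is a continuously differentiable $f$, with absolutely continuous derivative, such that:
\begin{itemize}
\item[(i)] $\theta f''+\pi(f')-h\leq\gamma^*$ wherever $f''$ exists;
\item[(ii)] $f(z_1)-f(z_2)\leq K+k(z_1-z_2)$ for $z_2<z_1$;
\item[(iii)] $f'$ is bounded on $(-\infty,0]$ and polynomially bounded on $[0,\infty)$.
\end{itemize}
As in that paper, take $f'=k$ below $s^*$ and $f'=w$ on $[s^*,\infty)$. Condition (iii) is clear, and (ii) follows from $\int(f'-k)^+=K$. Above $s^*$, condition (i) is \eqref{eq:ode}. For $z<s^*$, we use $s^*<z_{\gamma^*}<0$ to get
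\[
\pi(k)-h(z)\leq\pi(k)-h(s^*)=\gamma^*-\theta w'(s^*)\leq\gamma^*.
\]
This completes the proof. \qed

\end{document}
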